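# A SHORT PROOF OF THE RATE OF CONVERGENCE OF POLAK'S MODIFIED SECANT METHOD

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Secant methods save work over Newton's method by building a derivative matrix from information gathered during several iterations. The $n$-dimensional methods of Wolfe [11] and Barnes [2] can fail, however, and Ritter [10] protected a method of this kind with an angle test. Polak [8] instead renewed one column of a finite-difference Hessian per iteration and fell back on Armijo's gradient step [1] whenever the secant step was unsatisfactory. Related constructions appear in [7] and [9]. The main theorem of [8], numbered (33) there, gives the rate of this method on smooth strictly convex functions. The exponent is $\tau_n$, the positive root of $t^{n+1}-t^n-1=0$.

This paper gives a short, self-contained proof of that rate. Let $f$ be strictly convex and twice continuously differentiable, with a minimizer $\hat z$ at which the Hessian is nonsingular and Lipschitz continuous. Let the algorithm's bound $b$ exceed the norm of the inverse Hessian at $\hat z$. We show that every infinite sequence of iterates satisfies $\|z_i-\hat z\|\le R\,\theta^{\tau_n^i}$ for some $R<\infty$ and $\theta\in(0,1)$. The conditions of nonsingularity and on $b$ are used in [8] as well, and neither can be dropped. The theorem as printed also asserts that $\limsup\|z_i-\hat z\|^{1/\tau_n^i}>0$. That assertion is not proved in [8], and it is false in general. In every dimension we give a counterexample, and also an example in which it holds. Thus $\tau_n$ is the exact order in the worst case.

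The proof in [8] obtains global convergence from a two-case subsequence argument and results in [6]. It then bounds the Hessian error by a sum of past errors, verifies the acceptance tests by separate Taylor expansions of $f$ and $\|\nabla f\|^2$, estimates the error of a step, and appeals to Theorem 9.2.9 of Ortega and Rheinboldt [5]. We use three observations instead.

- The cost plus the stored squared gradient norm is a descent function for both kinds of step. This gives global convergence directly.
- The error estimate for one step already implies that the step is accepted, so the two expansions are unnecessary.
- Because the cost decreases, the oldest error controls all the later ones. The error recursion then has a single term and is solved by a one-line induction.

The one-step estimate and the induction are classical; see [5, Chapters 9 and 11]. The principle that a superlinear step passes a descent test is familiar from Dennis and Moré [3] and Facchinei [4]. Polak himself derives the gradient test from the error recursion in a closing remark of [8], and our second observation extends that remark to the other tests. The switching argument below is also essentially his. No result from these works is used in our proofs. Our comparison is with the report version of [8], the only proof for this algorithm that we have examined.

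## 2. The Secant Method

The problem is

$$\min\{f(z)\mid z\in\mathbb R^n\},\tag{1}$$

where $f$ is continuously differentiable. We write $g=\nabla f$, and $H(z)$ for the Hessian when it exists. The norms are the Euclidean norm and its operator norm, and $e_1,\dots,e_n$ are the coordinate vectors.

**2. Algorithm** (Polak [8]):

*Data:* $\delta>0$, $\varepsilon_0\in(0,\delta]$, $\alpha\in(0,\frac16)$, $\beta\in(0,1)$, $b>0$, an integer $\ell\ge2$, a point $z_0$, and a symmetric positive definite matrix $H_{-1}$.

*Step 0:* Set $i=0$ and $\gamma_0=\|g(z_0)\|^2$.

*Step 1:* If $g(z_i)=0$, stop. Otherwise, if $i\ge1$, set $\varepsilon_i=\min\{\delta,\|z_i-z_{i-1}\|\}$.

*Step 2:* With $j=1+(i\bmod n)$, form $H_i$ from $H_{i-1}$ by replacing column $j$ with

$$[g(z_i+\varepsilon_ie_j)-g(z_i)]/\varepsilon_i.\tag{3}$$

*Step 3:* Set $w=z_i$. Go to Step 6 unless

$$\|g(z_i)\|^2\le\gamma_i.\tag{4}$$

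*Step 4:* Go to Step 6 unless $H_i$ is invertible, $\|H_i^{-1}\|\le b$, the vector $v_i=H_i^{-1}g(z_i)$ satisfies $\langle v_i,g(z_i)\rangle>0$, and $f(z_i-\beta^kv_i)<f(z_i)$ for some $k\in\{0,\dots,\ell\}$. For the least such $k$, set $w=z_i-\beta^kv_i$.

*Step 5 (secant step):* If

$$\|g(w)\|^2\le(1-2\alpha\beta^\ell)\|g(z_i)\|^2,\tag{5}$$

set $z_{i+1}=w$ and $\gamma_{i+1}=\|g(w)\|^2$, and go to Step 7.

*Step 6 (gradient step):* Find the least integer $s\ge0$ such that $y=z_i-\beta^sg(z_i)$ satisfies

$$f(y)\le f(z_i)-\alpha\beta^s\|g(z_i)\|^2.\tag{6}$$

Set $z_{i+1}=y$ if $f(y)<f(w)$, and $z_{i+1}=w$ otherwise. Set $\gamma_{i+1}=\gamma_i$.

*Step 7:* Increase $i$ by one and go to Step 1. ∎

We have merged steps, indexed $\gamma$ by the iteration, and repaired four slips in the printed listing. The first three repairs follow the proofs in [8]: the increment $\varepsilon_i$ is tied to $\|z_i-z_{i-1}\|$, the norm in (4) is squared, and the sign test says that $-v_i$ is a descent direction. The fourth sets $w=z_i$ when the search over $k$ fails.

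Step 6 is well defined because $\alpha<1$. Every iteration strictly decreases $f$, so $\varepsilon_i>0$. If the algorithm stops, it has found a stationary point. From now on $\{z_i\}$ denotes an infinite sequence produced by the algorithm, so that every $\gamma_i$ is positive.

**7. Theorem:** *If $f$ is continuously differentiable, then every limit point $z^*$ of $\{z_i\}$ is stationary.*

**Proof:** Neither $f(z_i)$ nor $\gamma_i$ ever increases, and $f(z_i)+\gamma_i\ge f(z^*)$ for all $i$. Suppose that $g(z^*)\ne0$. Fix $s\ge\ell$ such that

$$f(z-\beta^sg(z))<f(z)-\alpha\beta^s\|g(z)\|^2$$

at $z=z^*$. By continuity this holds throughout a neighborhood $U$ of $z^*$ on which also $\|g(z)\|^2\ge c>0$. Let $z_i\in U$. A gradient step lowers $f$ by at least $\alpha\beta^sc$, by (6). A secant step lowers $\gamma$ by at least as much, by (4) and (5). Since $z_i\in U$ infinitely often, $f(z_i)+\gamma_i\to-\infty$, a contradiction. ∎

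For the rate of convergence we need more.

**8. Assumption:** (a) $f$ is strictly convex, is twice continuously differentiable, and has a minimizer $\hat z$. (b) $A=H(\hat z)$ is nonsingular, and $b>\|A^{-1}\|$. (c) $H(z)=A+O(\|z-\hat z\|)$ as $z\to\hat z$. ∎

Part (c) holds if $f$ is three times continuously differentiable. It also holds under the Lipschitz hypothesis in the closing remark of [8]. Part (b) follows from the requirement $b\ge2\|H(\hat z)^{-1}\|$ in the footnote to the algorithm and in Lemma (27) of [8].

In the proofs we translate so that $\hat z=0$ and $f(0)=0$.

**9. Corollary:** *Under Assumption (8)(a), $z_i\to\hat z$.*

**Proof:** Let $\mu>0$ be the minimum of $f$ on the unit sphere. Convexity gives $f(z)\ge\mu\|z\|$ for $\|z\|\ge1$, so $\{z_i\}$ is bounded. By Theorem (7), its only limit point is the unique stationary point $0$. ∎

Under Assumption (8), $A$ is positive definite, $g(z)=Az+O(\|z\|^2)$, and $f(z)=\frac12\langle z,Az\rangle+O(\|z\|^3)$. Hence, near $0$,

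$$f(z)\asymp\|z\|^2\asymp\|g(z)\|^2,\tag{10}$$

where $\asymp$ means that each side is at most a constant multiple of the other.

**11. Lemma:** *Under Assumption (8), there are $C,\eta>0$ with the following property. If $0<\|z\|\le\eta$ and $\|B-A\|\le\eta$, then $B$ is invertible and $u=z-B^{-1}g(z)$ satisfies*

$$\|u\|\le C(\|B-A\|+\|z\|)\,\|z\|.\tag{12}$$

*Moreover, if $(z_i,H_i)=(z,B)$ and (4) holds, then iteration $i$ is a secant step with $z_{i+1}=u$.*

**Proof:** Let $z\to0$ with $z\neq0$, and let $B\to A$. Then $B^{-1}\to A^{-1}$, so eventually $\|B^{-1}\|\le b$. The identity

$$Bu=Bz-g(z)=(B-A)z+O(\|z\|^2)$$

gives (12). Thus $\|u\|/\|z\|\to0$, and by (10),

$$f(u)/f(z)\to0,\qquad\|g(u)\|/\|g(z)\|\to0.$$

So eventually $f(u)<f(z)$, and (5) holds with $w=u$. Convexity then gives $\langle z-u,g(z)\rangle\ge f(z)-f(u)>0$. Every test in Steps 4 and 5 is therefore passed with $k=0$. ∎

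**13. Theorem:** *Under Assumption (8), $z_{i+1}=z_i-H_i^{-1}g(z_i)$ for all large $i$, and there are $R<\infty$ and $\theta\in(0,1)$ such that*

$$\|z_i-\hat z\|\le R\,\theta^{\tau_n^i},\qquad i=0,1,2,\dots\tag{14}$$

*In particular, $\limsup_{i\to\infty}\|z_i-\hat z\|^{1/\tau_n^i}<1$.*

**Proof:** We know that $z_i\to0$. Since $f(z_i)$ decreases, (10) shows that, for large $i$, the points $z_{i-n},\dots,z_i$ all have norm $O(\|z_{i-n}\|)$. Each column of $H_i$ was computed at an iteration $k$ with $i-n<k\le i$. By (3), it is the average of the corresponding column of $H(\cdot)$ over a segment that starts at $z_k$ and has length at most $\|z_k-z_{k-1}\|$. This segment lies within $O(\|z_{i-n}\|)$ of $0$. Therefore, by (8)(c),

$$H_i=A+O(\|z_{i-n}\|).\tag{15}$$

Lemma (11) thus applies to $(z_i,H_i)$ for all $i$ from some index $N$ on. Test (4) holds for some $i\ge N$, since otherwise $\|g(z_i)\|^2>\gamma_i=\gamma_N>0$ for all $i\geq N$, whereas $g(z_i)\to0$. Once it holds, the lemma gives a secant step, after which (4) holds again, with equality. So $z_{i+1}=z_i-H_i^{-1}g(z_i)$ from then on.

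By (12) and (15), there is $K>0$ such that $\|z_{i+1}\|\le K\|z_i\|\,\|z_{i-n}\|$ for all large $i$. Put $r_i=K\|z_i\|$, and enlarge $N$ so that $r_{N-n},\dots,r_N<1$ and

$$r_{i+1}\le r_i\,r_{i-n}\qquad(i\ge N).\tag{16}$$

Choose $\theta<1$ so close to $1$ that $r_i\le\theta^{\tau_n^i}$ for $N-n\le i\le N$. The same bound follows for all later $i$ by induction, because

$$r_{i+1}\le\theta^{\tau_n^i+\tau_n^{i-n}}=\theta^{\tau_n^{i+1}}.$$

Taking $R\ge1/K$ large enough to cover the finitely many earlier indices gives (14). The last assertion follows because $\tau_n>1$. ∎

Combining (14) with (10) gives the corresponding rates for the gradient and the cost.

**17. Corollary:** *Under Assumption (8),*

$$\limsup_{i\to\infty}\|g(z_i)\|^{1/\tau_n^i}<1,\qquad\limsup_{i\to\infty}\,[f(z_i)-f(\hat z)]^{1/\tau_n^i}<1.\qquad∎$$

## 3. Sharpness of the Rate

The proof of the rate is complete. This section settles the lower bound printed in [8] and shows that Assumption (8)(b) is needed.

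Superscripts $j$ denote components. Let $J$ be the $n\times n$ matrix of ones, and put $A=I-J/(2n)$, so that $A^{-1}=I+J/n$. For $a\in\{0,1\}$, define

$$f(z)=\tfrac12\langle z,Az\rangle+\sum_{j=1}^n\Big[\tfrac a3(z^j)^3+\tfrac14(z^j)^4\Big],\qquad h(s)=as+s^2.\tag{18}$$

The eigenvalues of $A$ are at least $\frac12$, and $2as+3s^2\ge-\frac13$. Hence $H(z)\succeq\frac16I$, and Assumption (8) holds with $\hat z=0$ for any $b>2$.

**19. Proposition:** *Fix $n\geq1$, admissible $\alpha,\beta,\ell$, and $b>2$. Apply Algorithm (2) to (18) with $z_0=te_1$, $\delta=2t$, $H_{-1}=A+h(2t)I$, and any $\varepsilon_0\in(0,\delta]$. For all sufficiently small $t>0$ the sequence is infinite, and $\limsup\|z_i\|^{1/\tau_n^i}$ is positive if $a=1$ and zero if $a=0$.*

**Proof:** We have $g(z)=[A+\operatorname{diag}(h(z^j))]z$ and $H_i=A+\operatorname{diag}(d_i^j)$. If column $j$ has not yet been replaced, then $d_i^j=h(2t)$. If it was last replaced at iteration $k$, and $s=z_k^j\ge0$, then

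$$d_i^j=\frac{(s+\varepsilon_k)h(s+\varepsilon_k)-sh(s)}{\varepsilon_k}\ge h(s+\varepsilon_k),\tag{20}$$

because $h$ is increasing on $[0,\infty)$.

We show by induction that every iteration $i$ is a secant step with $z_{i+1}=z_i-H_i^{-1}g(z_i)$, that $\|z_{i+1}\|\le\frac13\|z_i\|$, and that all components of $z_{i+1}$ are positive. Suppose this is true of the iterations before $i$. Then (4) holds, $0<\|z_i\|\le t$, and $H_i=A+O(t)$ uniformly in $i$. For $t$ small, independently of $i$, Lemma (11) gives the first two claims, and every entry of $H_i^{-1}$ exceeds $1/(2n)$. Moreover,

$$z_{i+1}=H_i^{-1}q_i,\qquad q_i^j=[d_i^j-h(z_i^j)]\,z_i^j.\tag{21}$$

For $1\le k\le i$ we have $\|z_k-z_{k-1}\|\le\frac43t<\delta$, so

$$\varepsilon_k=\|z_k-z_{k-1}\|\ge\tfrac23\|z_{k-1}\|\ge2\|z_i\|.\tag{22}$$

Thus $d_i^j>h(z_i^j)$ for a column computed at an iteration $k\ge1$, by (20). The same holds for the column computed at $k=0$ and for unreplaced columns, since $t+\varepsilon_0$ and $2t$ both exceed $\|z_i\|$. Hence $q_i$ is nonnegative and nonzero, and (21) gives the third claim. In particular, the algorithm never stops.

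Let $a=1$, and let $m_i$ be the least component of $z_i$. For $i>n$, consider the column $j$ computed at iteration $k=i-n+1$. By (20) and (22),

$$d_i^j-h(z_i^j)\ge\varepsilon_k-z_i^j\ge\tfrac12\varepsilon_k\ge\tfrac13m_{i-n}.$$

So (21) shows that $r_i=m_i/(6n)$ satisfies $r_{i+1}\ge r_ir_{i-n}$ for $i>n$. Choose $\theta_0>0$ with $r_i\ge\theta_0^{\tau_n^i}$ for $1\le i\le n+1$. The induction following (16), with the inequalities reversed, extends this bound to all $i\ge1$. The upper limit is therefore at least $\theta_0$.

Let $a=0$. For $i\ge n$, the quotient in (20) equals $3s^2+3s\varepsilon_k+\varepsilon_k^2=O(\|z_{i-n}\|^2)$. By (21), a suitable positive multiple $r_i$ of $\|z_i\|$ satisfies $r_{i+1}\le r_ir_{i-n}^2$. The same induction gives $r_i\le\theta^{\sigma^i}$ for large $i$, where $\theta\in(0,1)$ and $\sigma>1$ solves $\sigma^n(\sigma-1)=2$. Since $\tau_n^n(\tau_n-1)=1$, we have $\sigma>\tau_n$, and the upper limit is zero. ∎

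Finally, take $n=1$ and $b$ finite. For $f(z)=z^4$, with $z_0\ne0$ and $\delta$ small, the test $\|H_i^{-1}\|\le b$ always fails. The iteration is then $z_{i+1}=z_i-4z_i^3$, which converges sublinearly. For $f(z)=cz^2/2$ with $0<c<\min\{1,1/b\}$, the same test always fails, and $z_{i+1}=(1-c)z_i$. So neither condition in Assumption (8)(b) can be omitted.

## Conclusion

Under Assumption (8), the rate of Polak's method follows from the descent of $f(z_i)+\gamma_i$, the one-step estimate (12), and the Hessian estimate (15). The exponent $\tau_n$ cannot be improved for this class of functions, although individual sequences may converge faster. The proofs of Theorems (7) and (13) use nothing about Step 6 except that it leaves $\gamma$ unchanged and lowers $f$ at least as much as Armijo's step. They apply to any fallback step with those two properties.
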